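\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\allowdisplaybreaks

\title{Combining Source Predictors within a Doubly Logarithmic Factor\\ in Multiple-Source Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to compute the distribution-weighted combination of $m$ predictors, each of which is accurate on its own source distribution. Brouwer's theorem guarantees weights under which the combination is just as accurate on every mixture of the sources. Finding such weights efficiently has been open since 2008, and the best published polynomial-time guarantee that we know of loses a factor of $m$. We show that matching the fixed-point guarantee is PPAD-hard. Our main result is that a factor of only $(1+o(1))\ln\ln m$ can be achieved in deterministic polynomial time, for every nonnegative convex loss and with no assumption on the sources. The algorithm grows a linear combination of the source distributions. It forces the current combination to overlap with the final one at the points where new errors appear. The analysis goes through an online covering game, whose value we determine up to lower-order terms.
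\end{abstract}

\section{Introduction}

A learner often has several predictors, each trained on a different source distribution, and must serve a population that is an unknown mixture of these sources. A fixed average of the predictors can fail badly. \citet{MMR08} proposed the \emph{distribution-weighted combination}: put a prior $w$ on the sources and, at each input, weight every predictor by the posterior probability of its source. They proved that if each predictor has risk at most $\epsilon$ on its own source, then a single prior gives risk arbitrarily close to $\epsilon$ on all mixtures at once. The proof uses Brouwer's theorem and does not say how to find the prior.

The standard method for finding it is difference-of-convex programming \citep{HMZ18,CMSZ21}. This works well in experiments, but it is only known to reach a stationary point, and \citet{HMZ18} explicitly leave global optimality unproved. The best published guarantee that we know of for a prior computable in polynomial time is the bound $m\epsilon$ for the uniform prior on $m$ sources \citep[Theorem~8]{MMR09}.

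We give two results on this problem. The first explains why some loss is necessary: matching the fixed-point guarantee is PPAD-hard. The second is the main result. A simple algorithm finds a prior whose risk on every mixture is at most
\[
\big(\ln\ln m+\ln\ln\ln m+O(1)\big)\,\epsilon .
\]
The explicit factor is below $10$ for every $m\le 10^9$. When the predictors have different accuracies, each source is compared with its own predictor. We also show that $\ln\ln m$, with leading constant one, is optimal for the online game underlying the algorithm. We do not determine whether some other polynomial-time method achieves a constant factor.

To see the difficulty, suppose that one source is concentrated on a point $x_0$, where its predictor is correct. Each of the other $m-1$ sources visits $x_0$ with probability $\epsilon=1/(m-1)$, and its predictor makes the same unit error there. Under the uniform prior the wrong predictors receive half of the vote at $x_0$, so the first source has absolute loss $(m-1)\epsilon/2$. Raising its weight repairs this. In general, however, the predictor whose weight we raise has errors of its own, and these now hurt other sources. Every repair can call for another.

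Our problem is closely related to the work of \citet{BAGV18} on mixtures of base policies in Markov decision processes. They prove hardness by making the same mixture weights act twice, which exposes a quadratic form. They then pass to a dual space of linear combinations of occupancy measures, and obtain guarantees when these measures overlap. For nonnegative coefficients, their map from the dual space back to policies is exactly a distribution-weighted combination. Following them, we use a quadratic form for hardness, here to encode a game. Our algorithm runs in a similar dual space and creates a different kind of overlap, between its own iterates. Repeatedly helping the worst source costs the logarithm of a density ratio between the final combination and the current one. A small multiplicative update keeps this ratio at about $\ln m$ on average, which gives the second logarithm.

Other approaches change the problem. An \emph{average of several} distribution-weighted combinations can attain risk close to $\epsilon$ by a minimax argument \citep{MMR08}, and multiplicative weights makes this argument efficient \citep{FS99}. Such an average is generally not the posterior rule of any prior. A recent convex formulation \citep{SF26} uses unlabeled observations from the target. Like \citet{HMZ18}, we ask for a single prior and use no target data.

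\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $\Delta_K$ for the set of probability distributions on $K$. The vector $1_m$ is all ones, $e_i$ is the $i$th coordinate vector, and $\one{\cdot}$ is an indicator. For a nonnegative vector or measure $v$, its total mass is $|v|$. Inequalities between vectors hold coordinatewise. Throughout, $m\ge2$ and $L=\ln(2m)$.

\section{Preliminaries}

An instance consists of a finite set $\cX$ of examples, sources $D_1,\dots,D_m\in\Delta_\cX$, and predictors $h_1,\dots,h_m$ with values in a convex set. Every example has positive probability under some source. Predicting $y$ on example $x$ costs $\ell_x(y)$, where $\ell_x$ is nonnegative and convex. The risk of $h$ on source $i$ is
\[
R_i(h)=\sum_{x}D_i(x)\,\ell_x(h(x)).
\]
We are given numbers $\epsilon_i>0$ with $R_i(h_i)\le\epsilon_i$. The probabilities, the losses $\ell_x(h_i(x))$ and the $\epsilon_i$ are rational inputs; rational upper bounds on the losses serve equally well. Random labels with a common conditional law are covered by letting an example be an input--label pair. The conditional law then cancels from the rule $h_w$ below. Large sets $\cX$ are treated by sampling in Theorem~\ref{thm:sample}.

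Let $U$ be the uniform distribution on $\cX$. For $w\in\Delta_{[m]}$ and a smoothing parameter $\eta\ge0$, the distribution-weighted combination is
\begin{equation}\label{eq:rule}
h_{w,\eta}(x)=\sum_{i=1}^m\frac{w_iD_i(x)+\eta U(x)/m}{\sum_jw_jD_j(x)+\eta U(x)}\,h_i(x).
\end{equation}
We write $h_w=h_{w,0}$. \citet{MMR08} show that for continuous bounded convex losses and every $\delta>0$, some $(w,\eta)$ satisfies $\max_iR_i(h_{w,\eta})\le\max_i\epsilon_i+\delta$. We say that $(w,\eta)$ \emph{achieves factor} $\kappa$ if
\begin{equation}\label{eq:goal}
R_i(h_{w,\eta})\le\kappa\,\epsilon_i\qquad\text{for all }i\in[m].
\end{equation}
The risk on any mixture $\sum_i\lambda_iD_i$ is then at most $\kappa\sum_i\lambda_i\epsilon_i$.

To describe the dual space, define the rescaled sources and their \emph{error measures} by
\[
P_i(x)=D_i(x)/\epsilon_i,\qquad Q_i(x)=P_i(x)\,\ell_x(h_i(x)).
\]
Thus $|Q_i|\le1$. For $z\in\R^m_+$ let $P_z=\sum_iz_iP_i$ and $Q_z=\sum_iz_iQ_i$. A strictly positive $z$ defines the prior $w(z)$ with $w_i(z)\propto z_i/\epsilon_i$. For such $z$ and a nonnegative measure $a$ on $\cX$, put
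\[
\Gamma_i(a,z)=\sum_xa(x)\frac{P_i(x)}{P_z(x)},\qquad \Psi(a,z)=\max_i\Gamma_i(a,z).
\]
We will use the identity
\begin{equation}\label{eq:mass}
\sum_iz_i\Gamma_i(a,z)=|a|.
\end{equation}
By convexity, $\ell_x(h_{w(z)}(x))\le Q_z(x)/P_z(x)$. Hence
\begin{equation}\label{eq:surrogate}
R_i(h_{w(z)})\le\epsilon_i\,\Gamma_i(Q_z,z),
\end{equation}
and $w(z)$ achieves factor $\Psi(Q_z,z)$.

\section{Hardness Result}

We first show that factors very close to one are out of reach. The weights occur in both the numerator and the denominator of \eqref{eq:rule}. We construct sources for which the two occurrences multiply to give the quadratic form of a symmetric game.

\begin{theorem}\label{thm:hard}
For each of the absolute, squared and logarithmic losses, it is PPAD-hard to find $(w,\eta)$ achieving factor $1+(1250m^4)^{-2}$, even when all the $\epsilon_i$ are equal.
\end{theorem}
\begin{proof}
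Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard \citep{CDT09}. Rescale the payoffs affinely to $[1/2,1]$ and call the resulting matrices $B,C$. Set
\[
m=2n,\qquad A=\begin{bmatrix}0&B\\ C^\top&0\end{bmatrix},\qquad \rho=\frac1{5m},\qquad s=\frac{\rho^3}{10m}=\frac1{1250m^4}.
\]
On $\cX=[m]\times\{-1,1\}$ define
\[
D_i(k,\sigma)=\frac{1+\sigma\rho\one{k=i}}{2m},\qquad g_i(k,\sigma)=\sigma A_{ki}.
\]
Since $A_{ii}=0$, the function $g_i$ has mean zero under $D_i$.

Every example has the same loss $\ell(y)$, which is $|y|$, $y^2$ or $-\ln y$. In each case $|\ell'(1/2)|\ge1$, and $\ell''\le16$ on $[1/4,3/4]$. Let $h_i=1/2+\operatorname{sign}(\ell'(1/2))\,s\,g_i$. Taylor's theorem gives $R_i(h_i)\le\ell(1/2)+8s^2$. Take all $\epsilon_i$ equal to a rational number $\epsilon<1$ between $\ell(1/2)+8s^2$ and $\ell(1/2)+9s^2$.

Suppose that $(w,\eta)$ achieves factor $1+s^2$. Let $g$ be the combination \eqref{eq:rule} of the $g_i$, and let $\bar g_i$ be its mean under $D_i$. Convexity gives
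\[
\ell(1/2)+s\,|\ell'(1/2)|\,\bar g_i\le R_i(h_{w,\eta})\le\ell(1/2)+10s^2 ,
\]
so $\bar g_i\le10s=\rho^3/m$ for every $i$.

Put $\tilde w=w/(1+\eta)$ and $p=(w+\eta1_m/m)/(1+\eta)\in\Delta_{[m]}$. Using $A_{kk}=0$, we get
\[
g(k,\sigma)=\frac{\sigma(Ap)_k}{1+\sigma\rho\tilde w_k}.
\]
Let $y_k=(Ap)_k/(1-\rho^2\tilde w_k^2)$. Then $\sum_\sigma g(k,\sigma)=-2\rho\tilde w_ky_k$ and $\sum_\sigma\sigma g(k,\sigma)=2y_k$. Therefore
\[
\bar g_i=\frac\rho m\,\big(y_i-\tilde w^\top y\big).
\]
Since $0\le(Ap)_k\le y_k\le(Ap)_k+2\rho^2$ and $\tilde w\le p$, it follows that
\begin{equation}\label{eq:nash}
\max_i(Ap)_i\le p^\top Ap+3\rho^2 .
\end{equation}

Write $p=(\alpha\xi,\beta\zeta)$ with $\xi,\zeta\in\Delta_{[n]}$ and $\alpha+\beta=1$. The left side of \eqref{eq:nash} is at least $\max(\alpha,\beta)/2\ge1/4$, while
\[
p^\top Ap=\alpha\beta\,(\xi^\top B\zeta+\xi^\top C\zeta)\le2\alpha\beta .
\]
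As $3\rho^2\le1/8$, we have $\alpha\beta\ge1/16$. Averaging the maxima over the two blocks of $Ap$ with weights $\alpha,\beta$ also gives
\[
\max_i(Ap)_i\ge\alpha\beta\Big(\max_i(B\zeta)_i+\max_j(C^\top\xi)_j\Big).
\]
By \eqref{eq:nash}, the regrets of the two players at $(\xi,\zeta)$ sum to at most $48\rho^2$. In the original game they sum to at most $96\rho^2\le1/n$.
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item The reduction of \citet{BAGV18} asks for the global minimum of a quadratic form, which is NP-hard. Here a solution always exists, and the quadratic form appears in the equilibrium condition \eqref{eq:nash}.
\item The dual problem can be read as a Leontief exchange economy. Agent $x$ owns $Q_i(x)$ units of good $i$ and consumes goods in the proportions $P_i(x)$. At prices $z$, the demand for good $i$ is $\Gamma_i(Q_z,z)$. That such economies encode two-player games was shown by \citet{CSVY06}.
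\end{enumerate}

\section{Reduction to an Online Covering Game}

We now give the algorithm and prove its guarantee. The algorithm only increases the vector $z$. Adding a vector $v$ to $z$ adds the measure $Q_v$ to the errors, and the only property of this measure that we need is $|Q_v|\le|v|$. This suggests the following game.

Nonnegative measures $P_1,\dots,P_m$ whose supports cover $\cX$ are fixed. In round $t=0,1,2,\dots$, the learner chooses $v_t\in\R_+^m$, with $v_0$ strictly positive. An adversary sees $v_t$ and chooses a nonnegative measure $a_t$ on $\cX$ with $|a_t|\le|v_t|$. With
\[
z_t=\sum_{s\le t}v_s,\qquad q_t=\sum_{s\le t}a_s,
\]
the \emph{score} of round $t$ is $\Psi(q_t,z_t)$. The learner wants some round to have a small score. Adaptation is the case $a_t=Q_{v_t}$, in which $q_t=Q_{z_t}$.

\begin{figure}[t]
\begin{center}
\framebox{\parbox{13.5cm}{
\begin{algorithmic}
\STATE \textbf{Input:} measures $P_1,\dots,P_m$; step size $\theta\in\{1/2,1/3,1/4,\dots\}$
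\STATE Set $T=\lceil4mL/\theta\rceil$, $z_0=v_0=1_m$ and $u_1=0$
\STATE Receive $a_0$ and set $q_0=a_0$ \hfill\emph{(for adaptation, $a_0=Q_{v_0}$)}
\FOR{$t:=1,2,\dots,T$}
\STATE Choose $i_t\in\arg\max_i\Gamma_i(q_{t-1},z_{t-1})$
\STATE Set $v_t=u_t+(\theta-|u_t|)\,e_{i_t}$ and $z_t=z_{t-1}+v_t$
\STATE Receive $a_t$ and set $q_t=q_{t-1}+a_t$ \hfill\emph{(for adaptation, $a_t=Q_{v_t}$)}
\STATE For each $i$, let $u_{t+1,i}$ be $\frac\theta2\,z_{t,i}\,\Gamma_i(a_t,z_t)$, rounded up to a multiple of $\frac{\theta^2}{2m}$
\ENDFOR
\STATE Return $\widehat z=z_t$, where $t\in\{0,\dots,T-1\}$ minimizes $\Psi(q_t,z_t)$
\end{algorithmic}}}
\end{center}
\caption{The Greedy Method with Posterior Updates.}
\label{alg}
\end{figure}

The learner's strategy is shown in Figure~\ref{alg}. Each round adds mass $\theta$, and most of it goes to the worst source. The remainder $u_t$ is spread over all sources according to their posterior probability at the errors of the previous round.

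The strategy is well defined. If $|v_t|=\theta$, then \eqref{eq:mass} gives $|u_{t+1}|\le\theta^2/2+m\cdot\theta^2/(2m)=\theta^2$. By induction, for $1\le t\le T$,
\begin{equation}\label{eq:step}
|v_t|=\theta,\qquad v_t\ge u_t+\theta(1-\theta)e_{i_t},\qquad z_{t-1}\le z_t\le(1+\theta)z_{t-1}.
\end{equation}
The last inequality uses $z_{t-1}\ge1_m$. Moreover $L\le m-1/2$ for $m\ge2$, so $1+\theta T\le4mL+3/2\le4m^2$. Hence
\begin{equation}\label{eq:box}
1\le z_{t,i}\le4m^2=e^{2L}\qquad\text{for all $i$ and all }t\le T.
\end{equation}
Define
\[
\kappa(m,\theta)=\frac{1+\theta}{1-\theta}\,\ln\frac{10\ln(2m)}{\theta}.
\]

\begin{theorem}\label{thm:game}
Against every adversary, the strategy in Figure~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\Psi(q_t,z_t)\le\kappa(m,\theta).
\]
\end{theorem}

Our main result applies this bound to the dual space.

\begin{theorem}\label{thm:main}
For every instance with nonnegative convex losses, the prior $\widehat w=w(\widehat z)$ satisfies
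\[
R_i(h_{\widehat w})\le\kappa(m,\theta)\,\epsilon_i\qquad\text{for all }i\in[m].
\]
The algorithm uses $O(m^2|\cX|\ln m/\theta)$ arithmetic operations, and its bit complexity is polynomial in the input size and $1/\theta$. With $1/\theta=\max(2,\lceil\ln\ln m\rceil)$, the factor is $\ln\ln m+\ln\ln\ln m+O(1)$ as $m\to\infty$.
\end{theorem}

For example, $\kappa(10^9,1/16)<9.3$. The proofs rest on two lemmas. The first uses only the greedy part of the update, and bounds the total score by the logarithm of a density ratio. Its summation by parts is the one behind the logarithmic endpoint of Hardy's inequality.

\begin{lemma}\label{lem:greedy}
Against every adversary,
\[
\theta\,\frac{1-\theta}{1+\theta}\sum_{t=0}^{T-1}\Psi(q_t,z_t)\le\sum_{s=0}^{T-1}\sum_xa_s(x)\ln\frac{P_{z_T}(x)}{P_{z_s}(x)}.
\]
\end{lemma}
\begin{proof}
Let $y_t(x)=P_{v_t}(x)/P_{z_{t-1}}(x)$. By \eqref{eq:step}, $0\le y_t(x)\le\theta$. The inequality $\ln(1+y)\ge y/(1+y)$ gives
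\[
y_t(x)\le(1+\theta)\ln\frac{P_{z_t}(x)}{P_{z_{t-1}}(x)}.
\]
Also by \eqref{eq:step}, $P_{v_t}\ge\theta(1-\theta)P_{i_t}$. The choice of $i_t$ therefore yields
\[
\theta(1-\theta)\,\Psi(q_{t-1},z_{t-1})\le\sum_xq_{t-1}(x)\,y_t(x)\le(1+\theta)\sum_{s=0}^{t-1}\sum_xa_s(x)\ln\frac{P_{z_t}(x)}{P_{z_{t-1}}(x)}.
\]
Sum over $t=1,\dots,T$. For fixed $s$ and $x$, the logarithms for $t=s+1,\dots,T$ telescope.
\end{proof}

The ratio in Lemma~\ref{lem:greedy} is at most $4m^2$ by \eqref{eq:box}, which on its own would give a factor $O(\ln m)$. The second lemma supplies the overlap: on the newly added errors, the ratio is exponentially smaller on average. Its argument, that a multiplicatively updated weight can grow only so much, is standard in online covering \citep{AAABN09} and in log-loss prediction \citep{OLL17}.

\begin{lemma}\label{lem:overlap}
Let $\Lambda=9L/(2\theta)$. Against every adversary, and simultaneously for all $y\in\R^m_+$,
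\[
\sum_{s=1}^{T-1}\sum_xa_s(x)\frac{P_y(x)}{P_{z_s}(x)}\le\Lambda\,|y|.
\]
\end{lemma}
\begin{proof}
Both sides are linear in $y$, so it suffices to treat $y=e_i$. The left side is then $\sum_{s=1}^{T-1}\gamma_s$, where $\gamma_s=\Gamma_i(a_s,z_s)$. By \eqref{eq:mass}, $\gamma_s\le|a_s|/z_{s,i}\le\theta$, and so $\theta\gamma_s/2\le1/8$. By \eqref{eq:step},
\[
z_{s+1,i}\ge z_{s,i}+u_{s+1,i}\ge z_{s,i}\,(1+\theta\gamma_s/2).
\]
Consequently
\[
\ln\frac{z_{s+1,i}}{z_{s,i}}\ge\frac{\theta\gamma_s/2}{1+1/8}=\frac{4\theta}9\,\gamma_s .
\]
Summing over $s$ and using \eqref{eq:box} gives $\frac{4\theta}9\sum_s\gamma_s\le2L$.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
We bound the right side of Lemma~\ref{lem:greedy}. Since $|a_0|\le m$, the term $s=0$ is at most $2mL$ by \eqref{eq:box}. For the other terms,
\begin{align*}
\sum_{s=1}^{T-1}\sum_xa_s(x)\ln\frac{P_{z_T}(x)}{P_{z_s}(x)}
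&\stackrel{\text{(a)}}{\le}(\ln\Lambda-1)\sum_{s=1}^{T-1}|a_s|+\frac1\Lambda\sum_{s=1}^{T-1}\sum_xa_s(x)\frac{P_{z_T}(x)}{P_{z_s}(x)}\\
&\stackrel{\text{(b)}}{\le}(\ln\Lambda-1)\,\theta T+|z_T|\\
&\stackrel{\text{(c)}}{=}\theta T\ln\Lambda+m .
\end{align*}
Step (a) uses $\ln r\le\ln\Lambda-1+r/\Lambda$. Step (b) uses $\Lambda\ge e$, $|a_s|\le\theta$, and Lemma~\ref{lem:overlap} with $y=z_T$. This choice is allowed because the lemma holds for all $y$ at once. Step (c) uses $|z_T|=m+\theta T$.

Since $L\ge1$, we have $m+2mL\le3mL\le\frac34\theta T$. Lemma~\ref{lem:greedy} now gives
\[
\frac1T\sum_{t=0}^{T-1}\Psi(q_t,z_t)\le\frac{1+\theta}{1-\theta}\Big(\ln\Lambda+\frac34\Big).
\]
This is at most $\kappa(m,\theta)$, because $\frac92e^{3/4}<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice $a_t=Q_{v_t}$ is legal because $|Q_i|\le1$, and it gives $q_t=Q_{z_t}$. By Theorem~\ref{thm:game}, $\Psi(Q_{\widehat z},\widehat z)\le\kappa(m,\theta)$. The risk bound follows from \eqref{eq:surrogate}.

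Each round takes $O(m|\cX|)$ operations. As $1/\theta$ is an integer, all entries of $z_t$, $v_t$ and $u_t$ are multiples of $\theta^2/(2m)$, and they are at most $4m^2$. They thus have $O(\ln(m/\theta))$ bits, and each round can be carried out exactly in polynomial time. Finally,
\[
\kappa(m,\theta)=(1+O(\theta))\big(\ln\ln m+\ln(1/\theta)+O(1)\big),
\]
which gives the last claim.
\end{proof}

The proof never uses that the $D_i$ have mass one. We can therefore run the algorithm on an importance-weighted sample, which removes the dependence on $|\cX|$. Let $\bar D=\frac1m\sum_iD_i$ and $\epsilon_{\min}=\min_i\epsilon_i$.

\begin{theorem}\label{thm:sample}
Suppose that $\ell_x(h_i(x))\le M$ for all $x$ and $i$. Suppose also that we can draw examples from $\bar D$, and evaluate these losses and the ratios $D_i(x)/\bar D(x)$ on them. Then
\[
n=O\!\left(\frac{m^2M^2}{\theta^2\epsilon_{\min}^2}\Big(m\ln\frac L\theta+\ln\frac1\delta\Big)\right)
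\]
examples and $O(m^2n\ln m/\theta)$ operations suffice to achieve factor $(1+\theta)^4\kappa(m,\theta)$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Draw $x_1,\dots,x_n$, and let $\widehat D_i$ give the $k$th draw mass $D_i(x_k)/(n\bar D(x_k))$. Let $r_z=Q_z/P_z\in[0,M]$. Let $S_i(z)$ and $\widehat S_i(z)$ be the integrals of $r_z$ under $D_i$ and $\widehat D_i$. By \eqref{eq:surrogate}, $R_i(h_{w(z)})\le S_i(z)$.

Let $\mathcal G$ be the set of vectors in $[1,4m^2]^m$ whose entries are powers of $1+\theta$. It has at most $(1+3L/\theta)^m$ elements. Consider the numbers $\widehat S_i(z')$ for $z'\in\mathcal G$, together with the risk of each $h_i$ under $\widehat D_i$. Each is an unbiased average of $n$ independent variables in $[0,mM]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them are within $\theta\epsilon_{\min}$ of their means.

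Run the algorithm on the $\widehat D_i$ with the bounds $(1+\theta)\epsilon_i$, which are valid on this event. At each draw all sources have been rescaled by the same amount, so $r_z$ and $w(z)$ are unchanged. Writing $\kappa=\kappa(m,\theta)\ge1$, Theorem~\ref{thm:game} gives $\widehat S_i(\widehat z)\le(1+\theta)\kappa\epsilon_i$. Round $\widehat z$ down to $z'\in\mathcal G$. The functions $r_{\widehat z}$ and $r_{z'}$ are within a factor $1+\theta$ of each other. Hence
\[
S_i(\widehat z)\le(1+\theta)\big(\widehat S_i(z')+\theta\epsilon_i\big)\le(1+\theta)\big((1+\theta)^2\kappa+\theta\big)\epsilon_i\le(1+\theta)^4\kappa\,\epsilon_i .\qedhere
\]
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item For the absolute loss on an explicit instance, labels are not needed. Linear programming finds a function $f'$ with $\sum_xD_i(x)|h_i(x)-f'(x)|\le\epsilon_i$ for all $i$. Run the algorithm with $f'$ as the target. By the triangle inequality, the output achieves factor $\kappa(m,\theta)+2$ for every target consistent with the bounds $\epsilon_i$. \citet{MMR08} use the same step to prove the existence of weights with factor close to $3$.
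\item Consider a Leontief exchange economy with $m$ goods, each in unit supply. By the correspondence in Section~3, the algorithm finds positive prices at which the demand for every good is at most $(1+o(1))\ln\ln m$.
\end{enumerate}

\section{A Worst-Case Example}

In this section we analyze one family of sources and show that Theorem~\ref{thm:game} is tight, including its leading constant. Fix $N\ge2$. Let $\cX$ have $N(N+1)$ points, and take one source for each subset of $N$ points, with $P_i$ the indicator of that subset. Thus $m=\binom{N(N+1)}{N}$. The score of a round is the sum of the $N$ largest ratios $q_t(x)/P_{z_t}(x)$.

\begin{theorem}\label{thm:lower}
For these sources there is an adversary against which every learner, in every round, has score at least
\[
\ln N-3\ \ge\ \ln\ln m-\ln\ln\ln m-O(1).
\]
\end{theorem}
\begin{proof}
Let $W_t=|z_t|$ and $W_{-1}=0$. Put $\rho=1+1/N$ and $b_j=W_0\rho^{\,j-N}$ for $j\ge0$. Call the interval $(b_j,b_{j+1}]$ \emph{block} $j$; its length is $b_j/N$. Block $j$ \emph{opens} in the first round $t$ with $W_t>b_j$.

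When block $j$ opens, the adversary assigns it a point $x_j$. It chooses the point minimizing $P_{z_t}(x)$ among those not assigned to the previous $N$ blocks. Blocks that open in the same round are handled in increasing order. There are at least $N^2$ candidates and $\sum_xP_{z_t}(x)=NW_t$, so
\begin{equation}\label{eq:fresh}
P_{z_t}(x_j)\le W_t/N .
\end{equation}
In round $t$, for every open block $j$, the adversary places on $x_j$ a mass equal to the length of $(W_{t-1},W_t]\cap(b_j,b_{j+1}]$. The total is at most $W_t-W_{t-1}=|v_t|$, so this is legal.

Fix a round $\tau$, and let $J\ge N$ satisfy $b_J\le W_\tau<b_{J+1}$. For $r\in[N]$ consider the block $j=J-r$. It has been filled completely, so $q_\tau(x_j)\ge b_j/N$. It opened in a round $t\le\tau$ with $W_t>b_j$. By \eqref{eq:fresh} and $P_i\le1$,
\[
P_{z_\tau}(x_j)\le\frac{W_t}N+W_\tau-W_t\le\rho\,b_{J+1}-b_j=b_j(\rho^{r+2}-1).
\]
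Bernoulli's inequality gives $1-\rho^{-(r+2)}\le(r+2)/N$. Therefore
\[
\frac{q_\tau(x_j)}{P_{z_\tau}(x_j)}\ge\frac1{N(\rho^{r+2}-1)}=\frac1N\Big(\frac1{1-\rho^{-(r+2)}}-1\Big)\ge\frac1{r+2}-\frac1N .
\]
The points $x_{J-1},\dots,x_{J-N}$ are distinct, so they form the support of a source. It follows that
\[
\Psi(q_\tau,z_\tau)\ge\sum_{r=1}^N\frac1{r+2}-1\ge\ln\frac{N+3}3-1\ge\ln N-3 .
\]
Finally, $(N+1)^N\le m\le(e(N+1))^N$ gives $N\le\ln m\le N(1+\ln(N+1))$. Hence $\ln N\ge\ln\ln m-\ln(1+\ln(1+\ln m))$.
\end{proof}

Sources can be duplicated without affecting the argument, and $\ln\ln m$ changes by $o(1)$ from one value of $N$ to the next. Theorems~\ref{thm:game} and~\ref{thm:lower} therefore show that the worst-case value of the game with $m$ sources is $\ln\ln m\pm O(\ln\ln\ln m)$. This lower bound concerns the game and is not a hardness result for adaptation. It shows that an algorithm with an asymptotically smaller factor would have to withdraw weight from sources, or use more about the errors than the bound $|Q_v|\le|v|$.

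\begin{thebibliography}{99}
\bibitem[Alon et~al.(2009)]{AAABN09}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem. \emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem[arXiv:2612.35825(2026)]{SF26}
Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.

\bibitem[Banijamali et~al.(2018)]{BAGV18}
E.~Banijamali, Y.~Abbasi-Yadkori, M.~Ghavamzadeh, and N.~Vlassis.
Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

\bibitem[Chen et~al.(2009)]{CDT09}
X.~Chen, X.~Deng, and S.-H. Teng.
Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

\bibitem[Codenotti et~al.(2006)]{CSVY06}
B.~Codenotti, A.~Saberi, K.~Varadarajan, and Y.~Ye.
Leontief economies encode nonzero sum two-player games. In \emph{SODA}, 2006.

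\bibitem[Cortes et~al.(2021)]{CMSZ21}
C.~Cortes, M.~Mohri, A.~T. Suresh, and N.~Zhang.
A discriminative technique for multiple-source adaptation. In \emph{ICML}, 2021.

\bibitem[Freund and Schapire(1999)]{FS99}
Y.~Freund and R.~E. Schapire.
Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Hoffman et~al.(2018)]{HMZ18}
J.~Hoffman, M.~Mohri, and N.~Zhang.
Algorithms and theory for multiple-source adaptation. In \emph{NeurIPS}, 2018. arXiv:1805.08727.

\bibitem[Mansour et~al.(2008)]{MMR08}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
Domain adaptation with multiple sources. In \emph{NIPS}, 2008.

\bibitem[Mansour et~al.(2009)]{MMR09}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
Multiple source adaptation and the R\'enyi divergence. In \emph{UAI}, 2009. arXiv:1205.2628.

\bibitem[Orseau et~al.(2017)]{OLL17}
L.~Orseau, T.~Lattimore, and S.~Legg.
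Soft-Bayes: Prod for mixtures of experts with log-loss. In \emph{ALT}, 2017.
\end{thebibliography}

\end{document}
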